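\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{notation}{Notation}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Hp}{\mathbb H}
\newcommand{\E}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\bf $\eps$-Distortion Complexity for Transcendental Julia Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the length of the shortest program that draws, at precision
$\eps$, the Julia set of an entire function with $f'=Pe^Q$, where $P$
and $Q$ are polynomials. Although $f$ has finitely many coefficients,
this length can grow like a power of $1/\eps$. If every singular value
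is attracted to an attracting cycle or lies in a compact expanding set,
the length is at most of order
$$
N(\eps)=\frac{\eps^{-1}}{\log\eps^{-1}\cdot\log\log\eps^{-1}\cdot
\log\log\log\eps^{-1}\cdots}\,,
$$
and many such Julia sets have exactly this complexity at all small
scales. Without the condition on singular values, we find a compact
family whose worst case is at least of order
$N(\eps)^2=\eps^{-2+o(1)}$. This is the largest exponent possible for
subsets of the sphere.

\bigskip
\noindent{\bf keywords}: Kolmogorov complexity, Julia set, entire
function, asymptotic value, Loewner equation.
\end{abstract}

\section{Introduction}

Julia sets are the standard example of an intricate picture with a short
description: one stores a few coefficients and iterates. It is natural
to ask whether the description is really short, once the number of
digits required of the coefficients is counted.

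Bonanno, Chazottes and Collet \cite{BCC} made such questions precise.
Their $\eps$-distortion complexity of a compact set is the size of the
smallest program that draws it within Hausdorff distance $\eps$. They
named Julia sets and strange attractors as motivation, and treated
Cantor sets generated by contractions of an interval. The complexity is
$O(\log\eps^{-1})$ for polynomial contractions and
$O(\log^2\eps^{-1})$ for analytic ones. Powers of $\eps^{-1}$ appear in
their work only for $C^k$ maps, which have infinitely many free
parameters. Collet \cite{Co} added a lower bound in the analytic case
and an upper bound for uniformly hyperbolic attractors.

In this article we show that finitely many coefficients suffice to
produce power laws. We consider entire functions with $f'=Pe^Q$, such as
$b((z-1)e^z+1)$. For those of Misiurewicz type we prove the upper bound
$const\times N(\eps)$, with $N$ as in the abstract. We then show that
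this order is attained, including all the iterated logarithms, by many
maps in any family that has an attracting cycle and in which one
asymptotic value bifurcates while the other singular orbits are
attracted. The law does not depend on the degrees of $P$ and $Q$.
Finally, by letting several singular orbits interact, we construct a
compact family whose worst-case complexity is at least
$const\times N(\eps)^2$. For this family no method of encoding beats a
list of pixels by more than logarithmic factors.

The reason is simple. Over an asymptotic value $a$, the map has the form
$a+e^u$. The first $k$ scales of a zoom into $a$ are therefore laid side
by side in the Julia set, and they reappear in a bounded region with
size almost $1/k$ each. A picture at precision $\eps$ thus shows details
of size $\exp(-\eps^{-1+o(1)})$.

Earlier lower bounds for drawing Julia sets concern computability
\cite{BY} and running time \cite{BBY,RY}, which do not bound the size of
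a program from below. Julia sets of polynomials of growing degree can
approximate very general shapes \cite{Lin,BP,LY}. Here the degrees are
fixed and the coefficients bounded. Our proofs borrow several ideas.
Pulling back distant regions of the plane is familiar from the study of
packing dimension \cite{RS}. Our way of steering a critical value comes
from Tan Lei's similarity theorem \cite{Tan}, and its repeated use
resembles what fractal artists call Julia morphing. Loewner evolutions
driven by walks appear in \cite{Ba}, and compositions of quadratic
polynomials are used to approximate univalent maps in \cite{CS}.

Section \ref{results} contains the definitions and statements, and
Section \ref{proofs} the proofs.

\section{Definitions and results}\label{results}

We regard the Riemann sphere as the unit sphere of $\R^3$, with the
chordal metric.

\begin{defn}[\cite{BCC}]
Fix a universal Turing machine. The $\eps$-distortion complexity
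$\Delta(Y,\eps)$ of a compact set $Y$ is the least length of a binary
program whose output is a finite set at Hausdorff distance less than
$\eps$ from $Y$.
\end{defn}

\begin{notation}
We write $F\preccurlyeq G$ if $F\le CG$ for a constant $C$ and all small
$\eps$, and $F\asymp G$ if also $G\preccurlyeq F$. The same symbols are
used for large variables. The letters $c,C$ denote positive constants
that may change from line to line, and $B(z,r)$ is a Euclidean disc.
\end{notation}

Listing pixels gives $\Delta(Y,\eps)\preccurlyeq\eps^{-2}$, uniformly
over all nonempty compact subsets $Y$ of the sphere.

Define $L(x)=1$ for $x\le1$ and $L(x)=xL(\log x)$ for $x>1$. Thus
$L(x)=x\cdot\log x\cdot\log\log x\cdots$, where only the factors larger
than $1$ are kept. Put
$$
N(\eps)=\frac1{\eps\,L(\log\eps^{-1})},\qquad\text{so that}\qquad
L(N(\eps))\asymp\eps^{-1}.
$$

Let $\E$ be the class of entire functions with $f'=Pe^Q$, where $P\ne0$
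and $Q$ are polynomials and $m=\deg Q\ge1$. The \emph{coefficients} of
$f$ are $f(0)$ and those of $P$ and $Q$. In families and perturbations,
the degrees of $P$ and $Q$ are always kept fixed. The singular values of
$f$ are its finitely many critical values and its asymptotic values
$$
a_j=\lim_{r\to\infty}f(re^{i\theta_j}),\qquad 0\le j<m,
$$
where the $\theta_j$ are the directions in which the leading term of $Q$
is negative. We include $\infty$ in the Julia set $J=J(f)$. See
\cite{Be} for the basic theory of iteration.

\begin{defn}
A compact set $X\subset\C$ is \emph{expanding} if $f(X)\subset X$ and
$|(f^n)'|\ge c\lambda^n$ on $X$ for some $\lambda>1$ and all $n$. A map
$f\in\E$ is \emph{of Misiurewicz type} if each singular value is
attracted to an attracting cycle or lies in an expanding set.
\end{defn}

Our first result is an upper bound.

\begin{thm}\label{thm:upper}
If $f\in\E$ is of Misiurewicz type, then
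$\Delta(J(f),\eps)\preccurlyeq N(\eps)$.
\end{thm}

The next result shows that it is sharp. In a holomorphic family $(f_b)$,
a singular value $a(b)$ is \emph{active} at $b_0$ if the functions
$b\mapsto f_b^n(a(b))$ form a normal family on no neighbourhood of
$b_0$.

\begin{thm}\label{thm:lower}
Let $(f_b)$ be a holomorphic one-parameter family in $\E$, and let
$a(b)$ be one of the asymptotic values $a_j(b)$. Assume that
\begin{itemize}
\item[(i)] $f_{b_0}$ has an attracting cycle;
\item[(ii)] all critical points of $f_{b_0}$, and all $a_i(b_0)$ with
$a_i\not\equiv a$, are attracted to attracting cycles;
\item[(iii)] $a$ is active at $b_0$.
\end{itemize}
Then every neighbourhood of $b_0$ contains distinct parameters
$b(\omega)$, $\omega\in\{0,1\}^{\mathbb N}$, such that all the maps
$f_{b(\omega)}$ are of Misiurewicz type and
$$
\Delta(J(f_{b(\omega)}),\eps)\asymp N(\eps)
$$
for almost every $\omega$ with respect to the uniform Bernoulli measure.
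\end{thm}

\begin{remark}
Take $f_b(z)=b((z-1)e^z+1)$, $b\neq0$. The only critical point is the
fixed point $0$. The asymptotic value $b$ is attracted to $0$ when $b$
is small, and escapes when $b$ is large and positive. The theorem applies
at every nonzero boundary point of the set of parameters for which $b$
is attracted to $0$. It does not apply to $be^z$, for which (i) and
(iii) are incompatible.
\end{remark}

\begin{remark}
When $\Delta(J(f),\eps)\asymp N(\eps)$, an algorithm that draws $J(f)$
at precision $2^{-n}$ from the coefficients must read $2^{n-o(n)}$ of
their digits. In contrast, Julia sets of rational maps whose
postcritical set contains no critical or parabolic point are computable
in time polynomial in $n$ \cite{Du}.
\end{remark}

Our last result reaches the largest possible exponent.

\begin{thm}\label{thm:max}
There is a family $(f_s)_{s\in\C^4}$ in $\E$, with $Q(z)=-z^5$ and
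coefficients affine in $s$, such that for every $r>0$
$$
N(\eps)^2\preccurlyeq\sup_{|s|\le r}\Delta(J(f_s),\eps)
\preccurlyeq\eps^{-2}.
$$
\end{thm}

\begin{remark}
In Theorem \ref{thm:max}, unlike Theorem \ref{thm:lower}, the map
depends on $\eps$. We do not know whether a single map in $\E$ can have
complexity $\eps^{-2+o(1)}$.
\end{remark}

\section{Proofs}\label{proofs}

We begin with the behaviour of $f\in\E$ near infinity. In the variable
$-Q$, the function $f-a_j$ is an integral of incomplete gamma type.
Integration by parts gives the classical expansion
\begin{equation}\label{asym}
f=a_j+\frac P{Q'}\,e^Q\,(1+O(1/z)),\qquad
|\arg z-\theta_j|\le\frac{5\pi}{4m}.
\end{equation}
(For $m=1$ the sector is taken on the Riemann surface of the logarithm.)
Hence, for large $z$ in this sector,
$$
f=a_j+e^{u_j},\qquad u_j=Q+O(\log|z|),\qquad u_j'=Q'(1+O(1/z)).
$$
The smaller sectors $\Sigma_j=\{|\arg z-\theta_j|\le9\pi/(8m)\}$ cover
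the plane. Comparing $u_j$ with the leading term of $Q$, we see that
every large $u$ equals $u_j(z)$ for some $z\in\Sigma_j$. Moreover there
is $\kappa\in(0,1/2)$ such that, for large $z\in\Sigma_j$, a branch of
$u_j^{-1}$ maps $B(u_j(z),\kappa|u_j(z)|)$ into $B(z,|z|/4)$. All this is
uniform for coefficients near those of $f$, and the branches depend
holomorphically on the coefficients.

\begin{lemma}\label{lem:dense}
Let $J_j=\{u:a_j+e^u\in J\}$. The distance to $J_j$ is bounded on each
half-plane $\{\re u\ge-A\}$. If $a_j$ lies in an expanding set, it is
bounded on $\C$.
\end{lemma}

\begin{proof}
The set $J_j$ is nonempty and $2\pi i$-periodic. Applying $u_j^{-1}$ to a
vertical progression in $J_j$, we get points of $J$ that tend to infinity
with ratios of consecutive moduli tending to $1$. So the real parts of
points of $J_j$ have bounded gaps near $+\infty$. This proves the first
claim.

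Let $a_j$ lie in an expanding set $X$. Every small disc about $a_j$ is
mapped by some iterate, univalently and with bounded distortion, to a
neighbourhood of definite size of a point of $X$. Since $J$ is perfect
and $X\subset J$ is compact, $J$ meets $\{cr<|z-a_j|<r\}$ for all small
$r$. So the gaps are also bounded near $-\infty$.
\end{proof}

The second lemma is the source of the function $L$.

\begin{lemma}\label{lem:branch}
Let $f\in\E$ and let $R$ be large enough.

\smallskip\noindent
(a) There is $R'$ with the following property. For each $j$ and each
large $u_0\in\C$, there are an integer $n$ and a univalent map
$$
\Gamma:B(u_0,\kappa|u_0|)\to\{R\le|z|\le R'\}
$$
such that
$$
f^n(\Gamma(u))=a_j+e^u,\qquad|\Gamma'|\asymp1/L(|u_0|).
$$
The map $\Gamma$ depends holomorphically on the coefficients, with
uniform constants, in a neighbourhood of $f$ independent of $u_0$.

\smallskip\noindent
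(b) Suppose that the singular values lie in an infinite compact set
$\Pi\subset\C$ with $f(\Pi)\subset\Pi$. Then every inverse branch of an
iterate has spherical derivative at most $C/L(|w|)$ at every $w$ with
$|w|\ge R$.
\end{lemma}

\begin{proof}
The recursion for $L$ gives $1\le xL'(x)/L(x)\le1+2/\log x$ for $x>e$,
wherever $L$ is differentiable. Since $|zQ'(z)|=m|Q(z)|(1+O(1/|z|))$ and
$\log|Q(z)|=m\log|z|+O(1)$, it follows that
\begin{equation}\label{LQ}
|Q'(z)|\,L(|z|)=L(|Q(z)|)\Big(1+O\Big(\frac1{\log\log|z|}\Big)\Big).
\end{equation}
Let $z$ and $w=f(z)$ both have modulus at least $R$. From
$f'(z)=(w-a_j)u_j'(z)$ and (\ref{LQ}) we get
\begin{equation}\label{ratio}
\varrho(z):=|f'(z)|\frac{L(|z|)}{L(|w|)}
=\frac{L(|Q(z)|)}{L(\log|w|)}
\Big(1+O\Big(\frac1{\log\log|z|}+\frac1{|w|}\Big)\Big).
\end{equation}
We also have $\log|w|\le|Q(z)|+O(\log|z|)$. Call the step $z\mapsto w$
\emph{fast} if $\log|w|>|Q(z)|/4$. Along consecutive fast steps the
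moduli grow like a tower of exponentials. The sum of the error terms
along such a run is therefore small, uniformly, when $R$ is large.

(a) Put $w_0=u_j^{-1}(u_0)$ and $w_{i+1}=u_j^{-1}(\log(w_i-a_j))$, with
the principal logarithm. Stop at the first $l$ with $|w_l|\le R'/2$. If
$R'$ is large, then $|w_l|\ge2R$. The corresponding branches of $f^{-1}$
send $B(w_i,|w_i|/4)$ into $B(w_{i+1},|w_{i+1}|/4)$, also for nearby
coefficients. Let $\Gamma$ be their composition with $u_j^{-1}$. All
these steps are fast and satisfy $|Q(z)|=\log|w|+O(\log|z|)$. So the
product of the factors $\varrho$ is bounded above and below, and
$$
|\Gamma'|\asymp\frac1{|Q'(w_0)|L(|w_0|)}\asymp\frac1{L(|u_0|)}.
$$

(b) Take $R$ with $\Pi\subset B(0,R/4)$. By (\ref{ratio}), a step that is
not fast has $\varrho\ge2$, and the product over a run of fast steps is
at least $1/2$. Hence the product along any orbit segment in
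$\{|z|\ge R\}$ is at least $1/2$.

Let $w=w_0,w_1,\dots,w_n$ be the backward orbit, and let $l$ be maximal
with $|w_0|,\dots,|w_l|\ge R$. The branch $w\mapsto w_l$ has derivative
at most $2L(|w_l|)/L(|w|)$. If $l=n$ we are done, because
$L(x)\le1+x^2$. Otherwise $|w_l|\le\max_{|z|\le R}|f|$. The remaining
branch is defined on $B(w_l,R/2)$ and omits $\Pi$, so its spherical
derivative at $w_l$ is bounded by Montel's theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $X$ be an expanding set, possibly empty, that contains the singular
values which are not attracted. Choose a neighbourhood $U$ of $X$ such
that orbit segments of length $n$ in $U$ have derivative at least
$c\lambda^n$, for some $\lambda>1$.

Since $f$ has finitely many singular values, it has no wandering or Baker
domains, and its Fatou components are simply connected \cite{EL}. A
parabolic basin would contain a singular value. A Siegel disc would have
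its boundary in $X$, so that $U$ would contain an orbit of invariant
curves, which is absurd. Thus the Fatou set is a finite union of
attracting basins. We may assume that it is not empty, since the sphere
has complexity $O(\log\eps^{-1})$.

Choose an open set $V$, relatively compact in the Fatou set, with
$f(\overline V)\subset V$. We require it to contain the attracting cycles
and all critical points and singular values in the Fatou set. Let $V_0$
be the union of $f(\overline V)$ and these points. Then Lemma
\ref{lem:branch}(b) applies with $\Pi=X\cup V_0$.

Write $N=N(\eps)$. Let $z_0$ be at chordal distance at least $\eps$ from
$J$, so that $|z_0|\le2/\eps$. Put $z_i=f^i(z_0)$ and
$D_i=|(f^i)'(z_0)|$. Let $d_i$ be the Euclidean distance from $z_i$ to
$J$, and let $T$ be the first time with $z_T\in V$.

We first prove that
\begin{equation}\label{depth}
|Q(z_i)|\le CN\qquad(i\le T-2).
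\end{equation}
We may assume that $z_i\in\Sigma_j$ is large. Either $a_j\in X$, or
$a_j\in V$ and then $\re u_j(z_i)\ge-C$ because $z_{i+1}\notin V$. In
both cases Lemma \ref{lem:dense} gives $d_i\le C/|Q'(z_i)|$, and this is
less than $|z_i|/2$. Pull the nearest point of $J$ back along the orbit.
Lemma \ref{lem:branch}(b) and (\ref{LQ}) give
$\eps\le C/L(|Q(z_i)|)$, which implies (\ref{depth}).

It follows that $|z_i|\le e^{CN}$ for all $i$. The same holds for orbits
starting in $B(z_0,\eps/4)$. Cauchy's estimate then gives the upper bound
in
\begin{equation}\label{deriv}
e^{-CN}\le D_i\le e^{CN}\qquad(i\le T-1).
\end{equation}
For the lower bound, suppose first that $z_i\notin U$. Then $z_i$ is at
a definite distance from $\Pi$. By Montel's theorem, the inverse branch
along the orbit has bounded spherical derivative on a disc of definite
radius about $z_i$. Hence $D_i\ge c\eps^2$ and $d_i\ge c\eps$. In
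particular $z_i$ is at distance at least $c\eps$ from every critical
point. If moreover $i\le T-2$, then $|f'(z_i)|\ge e^{-CN}$ by
(\ref{depth}). When $z_i\in U$, apply these bounds at the last earlier
time outside $U$, if there is one, and use the expansion in $U$
afterwards. This proves (\ref{deriv}).

Next we show that $T\le e^{CN}$. By the Schwarz--Pick lemma and Koebe's
theorem, $d_i\ge D_id_0/4\ge e^{-CN}$ for $i<T$. Suppose that $z_i$ and
$z_{i+q}$, with $q\ge1$ and $i+q<T$, lie in one Fatou component at
hyperbolic distance $\tau$. Then $z_{T-1}\notin V$ and
$z_{T-1+2q}\in V_0$ are at hyperbolic distance at most $2\tau$, so
$\tau\ge c$. The points $z_0,\dots,z_{T-1}$ are thus $e^{-CN}$-separated
in a disc of radius $e^{CN}$, and the bound on $T$ follows.

Now let $g\in\E$ have coefficients within $\eta=e^{-C'N}$ of those of
$f$. By (\ref{depth}) we have $|f''|\le e^{CN}$ and
$|g-f|\le\eta e^{CN}$ on $B(z_i,1)$ for $i\le T-2$. By (\ref{deriv}), the
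quantities $e_i=|g^i(z_0)-z_i|/D_i$ satisfy
$$
e_{i+1}\le e_i+e^{CN}(e_i^2+\eta)\qquad(i\le T-2)
$$
as long as $e_iD_i\le1$. If $C'$ is large, induction gives
$e_i\le2i\eta e^{CN}$ for $i\le T-1$. Hence, when $T\ge1$,
$$
|g^{T-1}(z_0)-z_{T-1}|\le\sqrt\eta .
$$

Fix a finite union $W$ of open rational discs that contains $\overline V$
and lies in the Fatou set of $f$. We claim that $g^T(z_0)\in W$ when
$\eps$ is small. This is trivial if $T=0$. For any fixed $R_1$, it holds
by continuity if $|z_{T-1}|\le R_1$. If $R_1<|z_{T-1}|\le e^{CN}$, apply
(\ref{asym}) to both maps. The term $(P/Q')e^Q$ for $f$ is bounded,
because $z_T\in V$, and the corresponding term for $g$ differs from it
by a factor $1+O(\sqrt\eta\,e^{CN})$. So
$|g^T(z_0)-z_T|\le C/R_1+o(1)$, and the claim follows on taking $R_1$
large.

It remains to write the program. We may take $\eps$ to be a power of $2$.
Choose a closed rational box $\mathcal B$ of coefficients, of diameter at
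most $\eta$, that contains $f$. It can be specified with $O(N)$ bits.
Cover the sphere in a standard way by $O(\eps^{-2})$ closed cells of
diameter at most $\eps$. Call a cell \emph{cleared} if it omits $\infty$
and each of its points enters $W$ under iteration of each
$g\in\mathcal B$. Cleared cells miss $J$, and we have shown that cells at
distance at least $\eps$ from $J$ are cleared.

By compactness, the cleared cells can be enumerated by interval
arithmetic. As in Barzdin's lemma \cite{LV}, we give the program their
number, which costs $O(\log\eps^{-1})$ bits. It waits until all of them
have appeared and outputs the centres of the other cells. The output is
within $3\eps$ of $J$. Since $N(3\eps)\asymp N(\eps)$, the theorem is
proved. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Conditions (i) and (ii) persist near $b_0$, so the nearby Julia sets
contain no critical point. Fix the constants of Lemma
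\ref{lem:branch}(a) for $f_{b_0}$, with $R$ so large that the annulus
omits the exceptional point of $f_{b_0}$, if there is one.

We construct a horseshoe with two pieces, near which $J$ looks very
different. Work first with $f=f_{b_0}$. Let $x_0$ be a non-exceptional
repelling periodic point. Let $\varphi$ be the contracting inverse branch
of the return map on a small disc $D_0$ about $x_0$. Since $x_0$ is on
the boundary of an attracting basin, linearization gives $\sigma>0$ such
that, for all small $r$, the disc $B(x_0,r)$ contains a closed disc of
radius $4\sigma r$ lying in this basin.

Say that $J$ is $\tau$-dense in $B(y,r)$ if every point of the disc is
within $\tau r$ of $J$. Apply Lemmas \ref{lem:dense} and
\ref{lem:branch}(a) with $u_0\to+\infty$. We get discs in the annulus
with radii tending to $0$, in which $J$ is $\tau$-dense with $\tau\to0$.
The annulus is covered by an iterated image of $\frac12D_0$, and $J$
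contains no critical point. So these discs can be pulled back to $D_0$
with bounded distortion. Thus, for every $\tau$, there is a disc
$B(y,r_0)\subset D_0$ in which $J$ is $\tau$-dense. We may take $y\ne x_0$
to be an iterated preimage of $x_0$.

Let $\psi$ be an inverse branch with $\psi(x_0)=y$. Choose a disc $D$
about $x_0$ such that $\psi(2D)\subset B(y,\tau r_0)$. Put
$\varphi_1=\varphi^k\circ\psi$ and $\varphi_0=\varphi^{k'}$. Given
$A\ge1$, take $\tau$ small, then $k$ large, then $k'$ large. The maps
$\varphi_0,\varphi_1$ then send $2D$ to disjoint relatively compact
subsets of $\frac12D$, and there is $r>0$ with the following properties.
\begin{itemize}
\item[(H0)] If $x\in\varphi_0(D)$, then $B(x,r)\subset D$ contains a disc
of radius $\sigma r$ in an attracting basin.
\item[(H1)] If $x\in\varphi_1(D)$, then every point of $B(x,Ar)\subset D$
is within $r/A$ of $J$.
\end{itemize}
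Compact subsets of attracting basins persist under perturbation, and so
do repelling cycles, which are dense in $J$. So we can arrange that (H0)
and (H1) hold for all $b$ near $b_0$. The constant $A$ is fixed below.

Let $h_b(\omega)=\lim_n\varphi_{\omega_1}\circ\dots\circ
\varphi_{\omega_n}(x_0)$, which is holomorphic in $b$. By (iii) and
Montel's theorem, there are $b_1$ arbitrarily close to $b_0$, an integer
$n_0$ and $i\in\{0,1\}$ such that $f_b^{n_0}(a(b))=h_b(i^\infty)$ holds at
$b_1$ but not identically. By Hurwitz's theorem, if $l$ is large, the
equation $f_b^{n_0}(a(b))=h_b(i^l\omega)$ has a solution $b(\omega)$ near
$b_1$ for every $\omega$. Compose $\varphi_i^l$ with the local inverse of
$f_b^{n_0}$. This gives a univalent inverse branch $\Phi_b$ on $2D$,
holomorphic for $b$ near $b_1$, such that
$$
a(b)=\Phi_b(h_b(\omega))\qquad\text{for }b=b(\omega).
$$
The parameters $b(\omega)$ are therefore distinct. The maps are of
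Misiurewicz type, because $a(b)$ lands on the horseshoe without meeting a
critical point.

\begin{lemma}\label{lem:sep}
If $A$ is large enough, there are $c>0$ and $n_1$ with the following
property. Suppose that $\omega$ and $\omega'$ have a longest common
prefix of length $n\ge n_1$, and that $|b(\omega)-b(\omega')|\le n^{-2}$.
Then the two Julia sets are at Hausdorff distance at least $c/L(n)$.
\end{lemma}

\begin{proof}
Say $\omega_{n+1}=0$ and $\omega'_{n+1}=1$, and call the parameters $b$
and $b'$. Consider
$G_b=\Phi_b\circ\varphi_{\omega_1}\circ\dots\circ\varphi_{\omega_n}$. The
function $-\log|G_b'(x_0)|$ is harmonic in the parameter and comparable
to $n$. Its gradient is thus $O(n)$, and its values at $b$ and $b'$
differ by $O(1/n)$. Put $\rho=r|G_b'(x_0)|$.

In what follows $c_0,C_0$ do not depend on $A$. By (H0) and Koebe's
distortion theorem, there is $p$ with $|p|\le C_0\rho$ such that
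$B(a(b)+p,c_0\rho)$ misses $J(f_b)$. As $a(b)\in J(f_b)$, we have
$|p|\ge c_0\rho$. By (H1), $J(f_{b'})$ has a point within $C_0\rho/A$ of
$a(b')+p$.

Apply Lemma \ref{lem:branch}(a) with $u_0=\log p$, so that
$|u_0|\asymp n$. The point $\Gamma_b(u_0)$ is at distance at least
$c_0/L(|u_0|)$ from $J(f_b)$, whereas $\Gamma_{b'}(u_0)$ is within
$C_0/(AL(|u_0|))$ of $J(f_{b'})$. By Cauchy's estimate in the parameter,
the two points differ by $O(n^{-2})=o(1/L(n))$. They lie in a fixed
annulus, where the Euclidean and chordal metrics are comparable. The
lemma follows for large $A$.
\end{proof}

Put $\eps_n=c/(3L(n))$. Sort the sequences $\omega$ by their first $n_1$
symbols and by the square of a grid of mesh $n^{-2}/2$ that contains
$b(\omega)$. There are $O(n^4)$ classes. By Lemma \ref{lem:sep}, if two
sequences in one class have Julia sets drawn at precision $\eps_n$ by the
same program, then their first $n$ symbols agree. Consequently
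$$
\{\omega:\Delta(J(f_{b(\omega)}),\eps_n)<n/2\}
$$
is contained in $O(n^42^{n/2})$ cylinders of measure $2^{-n}$. By the
Borel--Cantelli lemma, almost every $\omega$ belongs to only finitely
many of these sets. Since $n\asymp N(\eps_n)$ and $\Delta$ is monotone in
$\eps$, this gives the lower bound. The upper bound is Theorem
\ref{thm:upper}. \qed

\subsection{Proof of Theorem \ref{thm:max}}

We first draw an arbitrary lattice arc with a composition of quadratic
polynomials. Successive returns of a critical point then reproduce this
composition in the Julia set, at an extremely small scale. A chain of
four asymptotic values brings the result back into view.

\medskip\noindent
{\bf Drawing an arc.} Let $\Hp$ be the upper half-plane and
$S=[-1,1]\times[2,4]$. For small $\delta$, choose a collection
$\mathcal A$ of at least $2^{c\delta^{-2}}$ simple paths in the lattice
$\delta\Z^2$ as follows. Each path starts at $0$ and otherwise lies in
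$\Hp\cap B(0,6)$. Of any two paths, one has a vertex in $S$ that is not
on the other. A serpentine with optional small detours provides such a
collection. Put $\iota(w)=-1/w$.

\begin{lemma}\label{lem:arc}
There is $C_1$ such that the following holds with
$y=\exp(-C_1\delta^{-2})$ and $h=y^{10}$. For each $\gamma\in\mathcal A$
there is a polynomial
$$
p=q_1\circ\dots\circ q_\nu,\qquad q_n(z)=z+\alpha_nhz^2,\quad
\alpha_n=\pm1,\quad\nu\le Ch^{-2},
$$
such that, for every lattice point $v\in S$:
\begin{itemize}
\item[(a)] if $v\notin\gamma$, then $\im p\ge y^3$ on
$\iota(B(v,\delta/2))$;
\item[(b)] if $v\in\gamma$, then $p$ is real at some point within
$C\delta^2$ of $\iota(v)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F:\Hp\to\Hp\setminus\gamma$ be conformal with $F(w)=w+O(1/w)$. By
Loewner's theorem \cite[Chapter 4]{La}, $F$ is the time-$T$ map of
$$
\dot w=-\frac1{w-U(t)}
$$
for a continuous real function $U$. Since $\gamma\subset B(0,6)$, both
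$T$ and $|U|$ are bounded by an absolute constant. The flow increases
imaginary parts.

Conjugation by $\iota$ turns $z+\alpha hz^2$ into $w^2/(w-\alpha h)$. This
map has a univalent inverse branch $\phi_\alpha:\Hp\to\Hp$, and for
$|w|\ge y/2$
$$
\phi_\alpha(w)=\tfrac12\big(w+\sqrt{w^2-4\alpha hw}\big)
=w-\alpha h-\frac{h^2}w+O(h^3/y^2).
$$
Given signs $\alpha_n$, consider the walk $V_n=h(\alpha_1+\dots+\alpha_n)$
and put $w_n=V_n+\phi_{\alpha_n}\circ\dots\circ\phi_{\alpha_1}(w)$. Then,
while $\im w_n\ge y/2$,
\begin{equation}\label{euler}
w_{n+1}=w_n-\frac{h^2}{w_n-V_n}+O(h^3/y^2).
\end{equation}

Put $\tau=y^5$ and split $[0,T]$ into $O(1/\tau)$ intervals $I$ of length
at most $\tau$. Round $U$, with error $O(\tau)$, to one of $O(1/\tau)$
sites in $h\Z$. For each $I$, make an excursion of the walk from $0$ to
$0$ that visits these sites in order, counting each step as time $h^2$.
Let the walk oscillate at each site for the time that the rounded $U$
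spends there during $I$, up to $2h^2$. Travelling and rounding account
for total time $O(h+h^2/\tau)=O(\tau^2)$. By (\ref{euler}), on
$\{\im w\ge y\}$ the map given by this excursion and the flow over $I$
both equal
$$
w-\int_I\frac{dt}{w-U(t)}+O(\tau^2/y^3).
$$
Self-maps of $\Hp$ do not expand the hyperbolic metric, so these errors
at most add up in that metric. The composition $\phi$ of all the
excursions is therefore within hyperbolic distance $O(\tau/y^4)=O(y)$ of
$F$ on $\{\im w\ge y\}$. It uses $\nu\le Ch^{-2}$ signs, and the
corresponding polynomial satisfies $p\circ\iota\circ\phi=\iota$.

Let $w$ be within $1$ of $S$ and at least $\delta^2$ from $\gamma$. A
chain of $O(\delta^{-2})$ lattice squares joins $w$ to $100i$ without
crossing $\gamma$. So these points are at hyperbolic distance
$O(\delta^{-2})$ in $\Hp\setminus\gamma$. For large $C_1$, the hyperbolic
unit ball about $\zeta=F^{-1}(w)$ thus lies in
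$\{\im\ge y\}\cap B(0,1/y)$. On this ball $|\phi-F|=O(y)$, which is much
smaller than $\delta^2$. By Rouch\'e's theorem $\phi$ takes the value $w$
there, and (a) follows.

For (b), choose $w$ within $2\delta^2$ of $v$. By Cauchy's estimate and
Koebe's theorem, $|\phi'(\zeta)|\im\zeta=O(\delta^2)$. Hence $\phi(\Hp)$
has a boundary point within $C\delta^2$ of $v$, and $p\circ\iota$ is real
at that point.
\end{proof}

\medskip\noindent
{\bf The family.} We choose $f_s(z)=\int_0^zP_s(\zeta)e^{-\zeta^5}d\zeta$
such that
\begin{gather*}
a_0=2,\qquad a_j=s_j\quad(1\le j\le4),\qquad f_s'(0)=2,\\
f_s(1)=s_1,\quad f_s'(1)=0,\quad f_s''(1)=2,\qquad
f_s(2)=2,\quad f_s'(2)=0.
\end{gather*}
This is possible with $P_s$ affine in $s$. Indeed, the monomials
$\zeta^k$, $0\le k\le4$, give the asymptotic values
$c_ke^{2\pi ij(k+1)/5}$ with $c_k\ne0$, and this matrix is invertible. We
can then add a function $R(z)e^{-z^5}$, with $R$ a polynomial and
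$R(0)=0$, to adjust the jets at $0,1,2$ and to make the leading
coefficient constant.

Write $x\sim x'$ if the forward orbits of $x$ and $x'$ under $f_s$ meet.
Then $x\in J$ if and only if $x'\in J$. Let $\Psi_s$ be the Poincar\'e
function of the repelling fixed point $0$. It is entire, holomorphic in
$s$, and
$$
\Psi_s(2z)=f_s(\Psi_s(z)),\qquad\Psi_s(0)=0,\qquad\Psi_s'(0)=1.
$$
We write $\Psi_s^{-1}$ for its local inverse at $0$.

By Nevanlinna's theorem on totally ramified values, $\Psi_0$ takes all
but at most two finite values at a non-critical point. One such value is
$1$, because $1$ has infinitely many non-critical preimages under $f_0$.
So for small $s$ there is a point $o_s$, holomorphic in $s$, with
\begin{equation}\label{crit}
f_s(\Psi_s(o_s+w))=s_1+\beta_sw^2+O(w^3),\qquad\beta_s\ne0.
\end{equation}
Choose the annulus of Lemma \ref{lem:branch}(a) to omit the two
exceptional values. The images of the maps $\Gamma$ have diameters
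tending to $0$ as $u_0\to\infty$, so we can compose them with finitely
many local inverses of $\Psi_s$. For small $s$ and large $u_0$ we obtain
uniformly bounded univalent maps $\Lambda_s$ on $B(u_0,\kappa|u_0|)$,
holomorphic in $s$, such that
\begin{equation}\label{Lambda}
\Psi_s(\Lambda_s(u))\sim a_j+e^u,\qquad|\Lambda_s'|\asymp1/L(|u_0|).
\end{equation}

\medskip\noindent
{\bf Choice of $s_4,s_3,s_2$.} Put
$$
k_1=\exp\exp(\delta^{-3}),\qquad k_{j+1}=10\log k_j,
$$
so that $k_4\asymp\log\delta^{-1}$. For $j=3,2,1$, in this order, take
the map (\ref{Lambda}) with $u_0=-k_j$, and an integer $l$ with
$2^lL(k_j)\asymp k_j^{10}$. Setting $s_1=\dots=s_j=0$ for the moment,
solve
\begin{equation}\label{land}
2^l\Psi_s^{-1}(s_{j+1})=\Lambda_s(-k_j)
\end{equation}
for $s_{j+1}$. By Rouch\'e's theorem there is a solution of size
$O(2^{-l})=O(k_j^{-8})$.

We shall take $|s_1|\le k_1^{-20}$. Then the parameters chosen after
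$s_{j+1}$ are all at most $k_j^{-20}$ in modulus. They disturb
(\ref{land}) by $O(k_j^{-10})=o(1/L(k_j))$. So for the final parameter the
univalent map
$G_j(z)=\Lambda_s^{-1}(2^l\Psi_s^{-1}(s_{j+1}+z))$ is defined for
$|z|\le ck_je^{-k_{j+1}}$ and satisfies
\begin{equation}\label{magnify}
s_{j+1}+z\sim s_j+e^{G_j(z)},\qquad|G_j(0)+k_j|\le1,\qquad
|G_j'|\asymp e^{k_{j+1}}.
\end{equation}

\medskip\noindent
{\bf Choice of $s_1$.} From now on $s_2,s_3,s_4$ are fixed, and we index
everything by $t=s_1$. Fix $\gamma\in\mathcal A$. With the notation of
Lemma \ref{lem:arc}, put $p_n=q_1\circ\dots\circ q_n$, where $p_0$ is the
identity, and
$$
R_n=h^{-3^{\nu-n}},\qquad A=2^{\nu+4},\qquad\eta_\nu=R_0^{-A},\qquad
\eta_n=\eta_{n+1}^A,\qquad K=1/\eta_0 .
$$
The map $q_{n+1}$ sends $B(0,2R_{n+1})$ into $B(0,R_n/2)$. Hence
$|p_n'|,|p_n''|\le R_0$ on $B(0,R_n)$. The zeros of $2+e^{iKx}$ form a set
$\mathcal Z$ that comes within $4/K$ of every real number.

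\begin{lemma}\label{lem:steer}
There is a constant $C_2$, independent of $\delta$ and $\gamma$, such that
the following holds with $M_0=(Kk_1)^{30}$ and $M_{n+1}=M_n^{C_2}$. For
$0\le n\le\nu$ there are parameters $t_n$, with $t_0=0$ and
$|t_{n+1}-t_n|\le1/M_n$, and the following maps.
\begin{itemize}
\item[(I)] A holomorphic function $\xi_n(t,z)$, bounded by $M_n$ for
$|t-t_n|,|z|\le1/M_n$, such that $\Psi_t(\xi_n(t,z))\sim t+z$. It
vanishes at $(t_n,0)$, where both partial derivatives have modulus at
least $1/M_n$.
\item[(II)] An affine map $\chi_n$ with
$|\chi_n(0)|,|\chi_n'|^{\pm1}\le M_n$, and a holomorphic function
$\tilde p_n(t,z)$ on $\{|t-t_n|\le1/M_n,\ |z|\le R_n\}$, such that
$|\tilde p_n-p_n|\le\eta_n$ and
$$
\Psi_t(\chi_n(z))\sim E_n(t,z):=2+\exp(iK\tilde p_n(t,z)).
$$
\end{itemize}
\end{lemma}

\begin{proof}
For $n=0$, let $\xi_0=\Psi_t^{-1}(t+z)$. Take (\ref{Lambda}) with $j=0$
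and $u_0=2\pi i\lceil K^5\rceil$. Let $\chi_0$ be the affine part at $z=0$
of $\Lambda_0(u_0+iKz)$, and put
$\tilde p_0=(\Lambda_t^{-1}\circ\chi_0-u_0)/(iK)$. By Koebe's distortion
theorem and Cauchy's estimate in $t$,
$$
|\tilde p_0-z|\le CKR_0^2/|u_0|+C|t|L(|u_0|)\le\eta_0 .
$$

Suppose that stage $n<\nu$ is complete, and write $M=M_n$. In this proof
all exponents $C$ are absolute constants. We have
$$
q_{n+1}(z)=v+\alpha_{n+1}h(z-2v)^2,\qquad v=-\alpha_{n+1}/(4h)\in\R .
$$

We first find a zero of $E_n$ near $v$. Put $\rho=\eta_{n+1}^2$, $d=2^n$
and $\mu=\rho^{2d}$. The polynomial $p_n'$ has $d-1$ roots and leading
coefficient of modulus at least $h^{d-1}$. Some real point $v_1$ within
$\rho$ of $v$ is at distance at least $\rho/d$ from all the roots. Thus
$|p_n'(v_1)|\ge(h\rho/d)^{d-1}\ge\mu$. On $B(v_1,\mu/(4R_0))$ the
derivative $p_n'$ varies by at most $\mu/4$. So $p_n$ is univalent there,
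and its image contains the disc of radius $\mu^2/(8R_0)$ about the real
number $p_n(v_1)$. As $1/K\le\eta_n\le\mu^4$, Rouch\'e's theorem gives a
point within $2\rho$ of $v$ at which $\tilde p_n(t_n,\cdot)$ takes a value
in $\mathcal Z$, with derivative at least $\mu/2$ in modulus.

This point is a zero of $E_n(t_n,\cdot)$ with $|\partial_zE_n|\ge1$. The
function $E_n$ is bounded by $1$ on a bidisc of radius $M^{-C}$ about it.
The zero therefore continues holomorphically to a zero $v(t)$ for
$|t-t_n|\le M^{-C}$, with $|v'(t)|\le M^C$.

Next we send the critical value to this zero. Take an integer $l$ with
$2^l\asymp M^{C_3}$, where $C_3$ is a large constant, and put
\begin{equation}\label{Z}
Z(t,z)=\chi_n^{-1}(2^l\xi_n(t,z)).
\end{equation}
By (I) and (II),
\begin{equation}\label{rel}
t+z\sim E_n(t,Z(t,z))\qquad\text{whenever }|Z(t,z)|\le R_n .
\end{equation}
By (I) and Rouch\'e's theorem, the equation $Z(t,0)=v(t)$ has a solution
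$t_{n+1}$ with $|t_{n+1}-t_n|\le2^{-l}M^C$. On a bidisc of radius $M^{-C}$
about $(t_{n+1},0)$, both first derivatives of $Z$ have modulus between
$2^lM^{-C}$ and $2^lM^C$, and its second derivatives are at most $2^lM^C$.

Define $\xi_{n+1}=\Psi_t^{-1}(E_n(t,Z(t,z)))$. It is defined and bounded
on the bidisc of radius $2^{-2l}$ about $(t_{n+1},0)$, and vanishes at the
centre. Its derivatives there are $\partial_zE_n\,\partial_zZ$ and
$\partial_zE_n\,\partial_tZ+\partial_tE_n$. Since
$|\partial_tE_n|\le M^C$, both have modulus at least $1$ for large $C_3$.
Together with (\ref{rel}), this gives (I).

For (II), choose $r$ with
$\beta_{t_{n+1}}r^2\,\partial_zZ(t_{n+1},0)=\alpha_{n+1}h$. Then $|r|$ is
within a factor $M^C$ of $2^{-l/2}$. Put
$$
\chi_{n+1}(z)=o_{t_{n+1}}+r(z-2v),\qquad
\tilde q(t,z)=Z\big(t,\,f_t(\Psi_t(\chi_{n+1}(z)))-t\big).
$$
By (\ref{crit}), for $|t-t_{n+1}|\le2^{-2l}$ and $|z|\le R_{n+1}$,
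$$
\tilde q(t,z)=v(t_n)+\alpha_{n+1}h(z-2v)^2+O(2^{-l/2}M^C).
$$
So $|\tilde q-q_{n+1}|\le3\rho$ for large $C_3$. The function
$\tilde p_{n+1}(t,z)=\tilde p_n(t,\tilde q(t,z))$ then differs from
$p_{n+1}$ by at most $\eta_n+3\rho R_0\le\eta_{n+1}$. The required
relation follows from (\ref{rel}). All the bounds hold with $C_2=3C_3$.
\end{proof}

We have $\log K\le\exp(Ch^{-4})$ and $h^{-1}=\exp(O(\delta^{-2}))$.
Therefore
$$
\log M_\nu=30\,C_2^\nu\log(Kk_1)=o(k_1).
$$
Use (\ref{Z}) once more, with $n=\nu$ and with $l$ chosen so that
$|\partial_zZ(t_\nu,0)|\asymp e^{k_1}$. For small $\delta$, the number
$2^l$ exceeds any fixed power of $M_\nu$. We can thus solve
$Z(t,0)=-10$ with $|t-t_\nu|\le2^{-l}M_\nu^C$. This solution is our
$s_1$, and $|s_1|\le2/M_0\le k_1^{-20}$ as promised.

Write $E=E_\nu(s_1,\cdot)$. The inverse $Y$ of $Z(s_1,\cdot)$ is defined
on $B(0,20)$, with $Y(-10)=0$ and $|Y'|\asymp e^{-k_1}$. By (\ref{rel}),
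\begin{equation}\label{small}
s_1+Y(x)\sim E(x).
\end{equation}

\medskip\noindent
{\bf Magnifying the picture.} We construct univalent maps
$U_1,\dots,U_4$ on $B(0,2)$ such that
$$
s_j+e^{U_j(x)}\sim E(x),\qquad|U_j'|\asymp1,\qquad
|U_j+k_j|\le C,\qquad\im U_j\ge2 .
$$
By (\ref{small}), a suitable branch of $\log Y$ serves as $U_1$. Given
$U_j$, we have $1\le|U_j-G_j(0)|\le C$. By (\ref{magnify}) and Koebe's
theorem, $G_j^{-1}\circ U_j$ and its derivative both have modulus
comparable to $e^{-k_{j+1}}$. A suitable branch of its logarithm serves
as $U_{j+1}$.

Finally let $\Theta=\Gamma\circ U_4$, where $\Gamma$ is given by Lemma
\ref{lem:branch}(a) with $j=4$ and $u_0=-k_4$. The map $\Theta$ is
univalent and uniformly bounded on $B(0,2)$, and
\begin{equation}\label{Theta}
\Theta(x)\sim E(x),\qquad|\Theta'|\asymp1/L(k_4).
\end{equation}

Let $v\in S$ be a lattice point. If $v\notin\gamma$, Lemma
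\ref{lem:arc}(a) gives $|E-2|\le\exp(-Ky^3/2)$ on
$\iota(B(v,\delta/2))$. So these values of $E$ lie in the basin of the
attracting fixed point $2$. By (\ref{Theta}),
\begin{equation}\label{far}
\operatorname{dist}\big(\Theta(\iota(v)),J(f_s)\big)\ge c\delta/L(k_4).
\end{equation}
If $v\in\gamma$, let $x$ be the point given by Lemma \ref{lem:arc}(b),
and put $d=2^\nu$. Some circle about $x$, of radius between $\delta^2$
and $2\delta^2$, stays at least $\delta^2/(2d)$ away from the roots of
$p-p(x)$. On this circle
$$
|p-p(x)|\ge(h\delta^2/(2d))^d\ge R_0^{-4d}>\eta_\nu+4/K .
$$
By Rouch\'e's theorem $\tilde p_\nu$ takes a value in $\mathcal Z$ inside
the circle. There $E$ takes the value $0\in J(f_s)$. Hence
\begin{equation}\label{near}
\operatorname{dist}\big(\Theta(\iota(v)),J(f_s)\big)\le C\delta^2/L(k_4).
\end{equation}

\medskip\noindent
{\bf Counting.} Put $\eps=c'\delta/L(k_4)$, with $c'$ small. Every small
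$\eps$ arises in this way, and $\delta^{-1}\asymp N(\eps)$. Each arc
$\gamma\in\mathcal A$ has produced a parameter $s$ and a map $\Theta$, and
$s\to0$ uniformly as $\delta\to0$.

Round the first $O(\log\eps^{-1})$ Taylor coefficients of $\Theta$. This
sorts the arcs into $\exp(O(\log^2\eps^{-1}))$ classes, within each of
which the maps $\Theta$ agree up to $\eps$ on $B(0,1)$. By (\ref{far})
and (\ref{near}), distinct arcs in one class give Julia sets more than
$2\eps$ apart. They cannot be drawn at precision $\eps$ by the same
program. Some class contains at least
$2^{c\delta^{-2}-C\log^2\eps^{-1}}$ arcs, so one of these Julia sets
satisfies
$$
\Delta(J(f_s),\eps)\ge c\delta^{-2}-C\log^2\eps^{-1}\ge cN(\eps)^2 .
$$
The upper bound in the theorem is the bound obtained by listing pixels.
\qed

\end{document}
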